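# Limits of Bias Annealing in Analog Neural Networks with Multilinear Objective Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Vidyasagar showed that a high-gain analog neural network with a small constant bias finds local minima of a multilinear function over $\{0,1\}^n$. He suggested that a random bias of slowly decreasing variance might find global minima. We test this suggestion for identical neurons, high gain, and a bias generated without feedback. Suppose the bias has exchangeable components and, after filtering by the neurons, a peak-to-average ratio of at most $\Omega\ge2$. Every sample-and-hold signal with a fixed period has such an $\Omega$, whatever its amplitude. For $n\ge C\log^6\Omega$ we construct one quadratic objective that defeats all such biases, under every distribution and cooling schedule. From a uniformly random initial condition in a fixed box, the probability of being at the global minimum is at most $\exp(-cn/\log^7\Omega)$ along an infinite arithmetic progression of times. For rotation-invariant biases, including Gaussian white noise, no restriction on peaks is needed: one submodular quadratic keeps the probability below $2^{-n+o(n)}$ from an open set of initial conditions, and this exponent is sharp. In contrast, a single Laplace-distributed bias finds the global minimum of every submodular multilinear function that has a unique one.**

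## I. Introduction

Hopfield [6] showed that a network of neurons with graded responses and symmetric interconnections decreases an energy function. Vidyasagar [9] extended the network to any multilinear polynomial $E$ that is to be minimized over $\{0,1\}^n$. When the neurons are identical and their time constant is scaled to one, his network is

$$\dot u_i=-u_i-[\nabla E(\boldsymbol x)]_i+b_i,\qquad x_i=g(\lambda u_i),\qquad i=1,\dots,n. \tag{1.1}$$

Here $\lambda$ is the gain and $\boldsymbol b$ is the bias vector. The sigmoid $g:\Re\to(0,1)$ is continuously differentiable and increasing, with limits $0$ and $1$. Under a mild further condition on $g$, he proved that for almost all small constant biases and large gains, almost all trajectories end near a local minimum of $E$.

The natural improvement would replace "local" by "global." In [9, Section VI] it is proposed to imitate simulated annealing [7] by making $\boldsymbol b$ a random process whose variance decreases slowly to zero, and the analysis is left open. Simulated annealing itself converges for every objective if the cooling is slow enough [4], and decaying noise is now used in hardware optimizers [2], [8].

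The closest positive result is Wong's diffusion machine [10], which has a Gibbs stationary distribution. Its noise intensity at each neuron depends on the state of that neuron, so it requires feedback. Forcing by external fields has been studied for discrete spins in hysteretic optimization [13], and demagnetization by such a field is known to miss the ground state in general [12], [13]. It is also known in game theory that the state selected by vanishing noise can depend on the law of the noise [1], [3]. These works give reason to doubt any particular bias process. They leave open whether some distribution and schedule work for all objectives.

The objective of the present paper is to answer that question for a large class of signals. To our knowledge, no earlier bound for (1.1) holds simultaneously for all distributions, all schedules, and arbitrarily long running times. Our bounds require neither independence in time nor a bound on the variance.

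The paper is organized as follows. Section II states the assumptions on the bias and three elementary facts. Section III contains the main result: a quadratic objective defeats every exchangeable bias whose filtered peaks obey a given bound. Section IV removes the restriction on peaks for rotation-invariant biases and obtains the sharp exponent. Section V shows that the proposal of [9] does succeed for submodular objectives with a unique global minimum, if the bias has the Laplace distribution. Section VI concludes. One appendix proves an estimate on the sphere, and another states an open problem.

We use the following notation. The network *outputs* a corner $\boldsymbol x^*$ at time $t$ if $\|\boldsymbol x(t)-\boldsymbol x^*\|_\infty<1/2$. A gain is *$\eta$-saturating* if $g(-\lambda)\le\eta$ and $g(\lambda)\ge1-\eta$. Every sufficiently large gain has this property. For a signal $y$, we write

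$$\langle y\rangle(t)=\int_0^te^{-(t-s)}y(s)\,ds. \tag{1.2}$$

Finally, $d^\pm=\max(\pm d,0)$, and "meas" denotes Lebesgue measure.

## II. Some General Results

Throughout, the bias is a random process generated without reference to the state of the network. Define the *filtered bias* $\boldsymbol w=\langle\boldsymbol b\rangle$, and put $\boldsymbol v=\boldsymbol u-\boldsymbol w$. Then (1.1) becomes

$$\dot{\boldsymbol v}=-\boldsymbol v-\nabla E(\boldsymbol x),\qquad x_i=g[\lambda(v_i+w_i)]. \tag{2.1}$$

This equation has a unique solution for every measurable, locally bounded path $\boldsymbol w$. It therefore also defines the network when $\boldsymbol b$ is white noise.

Two assumptions are used in Section III.

***X*)** The law of the process $\boldsymbol w$ is unchanged when its components are permuted.

***P*)** There are constants $\tau\in[1,2]$ and $\Omega\ge1$ such that, almost surely, on every *window* $I_k=[(k-1)\tau,k\tau]$,

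$$\sup_{I_k}|w_i|\le\Omega\Big(1+\int_{I_k}|w_i|\Big)\quad\text{for all } i. \tag{2.2}$$

Assumption X holds for independent and identically distributed components, and also for a signal common to all neurons. Assumption P holds for signals with finitely many degrees of freedom per unit time, in the following sense.

*Proposition 2.1:* Let $0<h\le1$. If $\boldsymbol b$ is constant on each interval $[lh,(l+1)h)$, then Assumption P holds with $\Omega=8/h$. More generally, it holds for some $\Omega$ if the restrictions of the $b_i$ to the windows, shifted to $[0,\tau]$, lie in a fixed finite-dimensional space of integrable functions.

*Proof:* Take $\tau=h\lceil1/h\rceil$. Within one sampling period, $w_i$ is an affine function of $y=e^{-s}$, where $s$ is the elapsed time. The variable $y$ ranges over an interval of length $\ell\ge h/2$, and $|ds|\ge|dy|$. If an affine function has maximum modulus $P$ on such an interval, the integral of its modulus is at least $P\ell/4$. This proves the first statement. In the second, the restrictions of the $w_i$ lie in a finite-dimensional space of continuous functions, on which all norms are equivalent. ∎

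*Proposition 2.2:* Suppose $y\ge0$ has integral at most $\delta$ over each window that meets $(t_0,t)$. Then $\int_{t_0}^te^{-(t-s)}y(s)\,ds\le3\delta$.

*Proof:* Counting backward from $t$, the windows have weights at most $1,1,e^{-1},e^{-2},\dots$. These sum to less than $3$. ∎

The last fact is the averaging device familiar from lower bounds for randomized algorithms [11].

*Proposition 2.3:* Suppose the law of $\boldsymbol w$ is invariant under a compact group of matrices, and let $\boldsymbol O$ be uniformly distributed on the group. Suppose that, for almost every fixed path $\boldsymbol w$, an event has probability at most $p(\boldsymbol w)$ under the input $\boldsymbol O\boldsymbol w$. Then it has probability at most $\mathbb E\,p(\boldsymbol w)$ under the random input $\boldsymbol w$.

*Proof:* If $\boldsymbol O$ is independent of $\boldsymbol w$, then $\boldsymbol O\boldsymbol w$ and $\boldsymbol w$ have the same law. Apply Fubini's theorem. ∎

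## III. Main Results

Given $\Omega$, choose a positive integer $J$ such that

$$2^J\ge\beta^4\Omega,\qquad\text{where }\beta=2200J. \tag{3.1}$$

Put $L_j=2^j\beta$, $r=30\beta^3$ and $M=2\beta^5$. A *block* consists of the following neurons.

1) One *latch*, with output $q$.
2) For each $j=1,\dots,J$, a group of $r$ *locks*, with outputs $a_{j1},\dots,a_{jr}$ and sum $A_j$.
3) For each weight $c\in\{1,2,4,\dots,2^J\}$ and each sign $\sigma=\pm1$, a group of $M$ *sensors*.

A sensor $l$ with weight $c_l$ and sign $\sigma_l$ has *displacement* $s_l=x_l$ if $\sigma_l=1$, and $s_l=1-x_l$ otherwise. Put $S=\sum_lc_ls_l$. The number $m=1+Jr+2(J+1)M$ of neurons in a block satisfies

$$2JM\le m\le5JM\le\beta^6. \tag{3.2}$$

The objective function of a block is

$$11Jq+\sum_{j=1}^J\Big\{[L_j(1-q)-10]A_j+12\sum_{i<i'}a_{ji}a_{ji'}\Big\}+(2-q)S. \tag{3.3}$$

This is a multilinear quadratic with integer coefficients. At any local minimum, all displacements vanish. If $q=0$, all locks are off and the value is $0$. If $q=1$, exactly one lock of each group is on and the value is $J$. Hence the global minimum is unique.

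For $n\ge m$, let $E$ be the sum of $K=\lfloor n/m\rfloor$ copies of (3.3) on disjoint variables, plus a term $x_i$ for each unused variable. Let $\boldsymbol x^*$ be its global minimum. Define two open sets of initial states of a block, with $u_{ji}$ the state of lock $a_{ji}$:

$$\begin{aligned}U_0&=\{u_q>-11J,\ \ u_{ji}>10-L_j\text{ for all locks},\ \ |u_l|<2c_l\text{ for all sensors}\},\\U_1&=\{\boldsymbol u\in U_0:u_q>\beta^2\}.\end{aligned}$$

The set $U_0$ contains $(-2,2)^m$. The set $U_1$ contains the high-gain, zero-bias equilibria near the nonglobal local minima of the block.

*Theorem 3.1:* Let $E$ be as above, and let the gain be $\eta$-saturating with $\eta=1/(4L_J)$. Let the bias satisfy Assumptions X and P. Suppose that either

a) the initial state of every block is a given point of $U_1$, or

b) $\boldsymbol u(0)$ is uniform on $[-20,20]^n$ and independent of the bias.

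Then, for every $k\ge1$,

$$\Pr\{\text{the network outputs }\boldsymbol x^*\text{ at time }k\tau\}\le\exp\Big(-\frac K{60J}\Big). \tag{3.4}$$

*Remarks:*

1) For $\Omega\ge2$ one can take $J=O(\log\Omega)$. The bound is then $\exp(-cn/\log^7\Omega)$ for $n\ge C\log^6\Omega$, with absolute constants $c,C>0$. No attempt has been made to obtain practical constants.

2) Assumption X is not needed to rule out convergence. Apply case b) to a random permutation of any bias satisfying P. Then (3.4) holds on average over the relabelings of the variables of $E$, so it holds for some one relabeling at infinitely many $k$. This covers deterministic and chaotic signals.

3) Take $J$ to be a small constant times $n^{1/7}$. By Remark 2 and Proposition 2.1, a sample-and-hold bias that gives convergence in probability for all quadratic objectives, in case b) and at all large gains, needs a sampling rate of at least $\exp(c'n^{1/7})$ for large $n$. Slower cooling cannot compensate.

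4) For fixed $\Omega$ the blocks have bounded size, so $E$ is easy to minimize. The failure is caused by the dynamics.

The idea of the construction is as follows. To release the latch, the bias must either overcome a very strong lock or hold all the locks of a group off at once. The sensors are so numerous that a signal able to do either has a fair chance of displacing them, and this sets the latch again. The locks then close in order of increasing strength, each protecting the latch while the next one closes. Thus the last strong disturbance has a fair chance of leaving the block trapped.

The proof has three preliminary stages. In them we consider one block of (2.1), with $\boldsymbol v(0)\in U_0$. The path $\boldsymbol w$ is fixed and satisfies (2.2) with $41\Omega$ in place of $\Omega$. The extra factor is needed for case b). Define

$$Y(t)=e^{-t}+\langle1-q\rangle(t),\qquad Z_j=\langle A_j\rangle,\qquad \Gamma(t)=e^{-t}[v_q(0)+11J]+\langle S\rangle(t).$$

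Then $0\le Y\le1$. The functions $e^tZ_j(t)$ and $e^t\Gamma(t)$ are nonnegative and nondecreasing. Integrating (2.1) gives

$$|v_l|\le2c_l, \tag{3.5}$$

$$v_{ji}\ge10-L_jY-12Z_j, \tag{3.6}$$

$$v_q=-11J+\Gamma+\sum_jL_jZ_j. \tag{3.7}$$

To measure the strength of the bias, put

$$\phi(y)=\sum_{j=0}^J2^j\,\mathbf 1\{|y|\ge3\cdot2^j\},\qquad Q_{ik}=\int_{I_k}\phi(w_i),\qquad Q_k=\sum_iQ_{ik}, \tag{3.8}$$

where $i$ runs over the block. The window $I_k$ is *hot* for the block if $Q_k\ge\beta^3$, and *cold* otherwise. This classification is unchanged by permuting the components within the block.

*Proposition 3.2:* Throughout a cold window, $|w_i|\le3\cdot2^J$ for every neuron $i$ of the block.

*Proof:* Let $H=3\cdot2^J$, and suppose $P=\sup_{I_k}|w_i|>H$. On $I_k$ we have

$$(H/P)|w_i|\le\min(|w_i|,H)\le3+3\phi(w_i).$$

Also, $\int_{I_k}|w_i|\ge P/(41\Omega)-1$. Integrating and using $\tau\le2$ gives $Q_{ik}\ge2^J/(41\Omega)-3$. By (3.1) this exceeds $\beta^3$, so the window is hot. ∎

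The next result says that a group of locks closes once the latch is held steadily enough.

*Proposition 3.3:* Suppose every window that meets $(t_0,t_0+2)$ is cold, and $Y\le1/L_j$ on $[t_0,t_0+2]$. Then $Z_j(t_0+2)\ge1/4$.

*Proof:* Let $N$ be the set of times at which all $r$ locks of group $j$ have $|w_{ji}|\ge3$. In a cold window, $N$ has measure at most $\beta^3/r=1/30$.

Put $D=(1/3-Z_j)^+$. When $D>0$, (3.6) gives $v_{ji}\ge5$ for all $i$. If also $t\notin N$, some lock has $u_{ji}\ge2$, and so $A_j\ge1-\eta\ge1/3$. Since $\dot Z_j=A_j-Z_j$, it follows that

$$\dot D\le-D+\tfrac13\mathbf 1_N$$

almost everywhere on $[t_0,t_0+2]$. By Proposition 2.2, $D(t_0+2)\le(e^{-2}+1/10)/3<1/12$. ∎

*Proposition 3.4:* Let $T\le t^*$ be nonnegative multiples of $\tau$. Suppose that

i) all windows contained in $[T,t^*]$ are cold,

ii) $\Gamma(T)\ge\beta^2$, and

iii) $Q_{qk}\le1/(24\beta)$ in the first $13J$ of these windows, or in all of them if there are fewer.

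Then $v_q(t^*)\ge5$.

*Proof:* Put $t_0=T$, $t_1=T+\log(4\beta)+2$, and $t_{p+1}=t_p+4$ for $p\ge1$. Note that $t_J\le T+13J$. We prove by induction that, whenever $t_p\le t^*$ and $j=\min(p,J)$,

$$v_q\ge3\cdot2^j+2\ \text{ on }[t_p,t_{p+1}],\qquad\text{and}\qquad Y(t_p)\le1/L_j\ \text{ if }p\ge1. \tag{3.9}$$

This implies the proposition. For $p=0$, we have $\Gamma\ge\beta/(4e^2)\ge16J$ on $[t_0,t_1]$, so (3.9) follows from (3.7).

Suppose (3.9) holds for $p$, and $t_{p+1}\le t^*$. Let $j'=\min(p+1,J)$. On $[t_p,t_{p+1}]$ we have $q\ge1-\eta$, except possibly when $|w_q|>3\cdot2^j$. If $p\ge J$, there are no exceptional times, by Proposition 3.2. If $p<J$, then by iii) their measure in each window concerned is at most $2^{-j}/(24\beta)=1/(12L_{j'})$. In both cases Proposition 2.2 gives

$$Y(t)\le e^{-(t-t_p)}Y(t_p)+\eta+\frac1{4L_{j'}},\qquad t_p\le t\le t_{p+1}.$$

Now let $t\ge t_{p+1}-2$. The first term on the right is at most $1/(4\beta)$ if $p=0$, and at most $e^{-2}/L_j$ otherwise. In either case it is at most $1/(2L_{j'})$. Hence $Y\le1/L_{j'}$ on $[t_{p+1}-2,t_{p+1}]$.

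Proposition 3.3 now gives $Z_{j'}(t_{p+1})\ge1/4$. For the next four units of time, (3.7) yields

$$v_q\ge\frac{L_{j'}}{4e^4}-11J\ge10J\,2^{j'}-11J\ge3\cdot2^{j'}+2.$$

This completes the induction. ∎

*Proof of Theorem 3.1:* Fix $t^*=k\tau$ and a path $\boldsymbol w$ as above, and suppose $\boldsymbol v(0)\in U_0$ in every block. Call a block *engaged* if it has $\boldsymbol v(0)\in U_1$ or has a hot window in $[0,t^*]$. Permute the components of $\boldsymbol w$ uniformly within each block, independently for different blocks. We claim that an engaged block fails to output its part of $\boldsymbol x^*$ at time $t^*$ with probability at least $1/(20J)$.

Suppose first that some component in the block has $|w_i(t^*)|\ge3$. With probability $M/m\ge1/(5J)$, it is sent to a sensor of weight one and matching sign. By (3.5), that sensor has displacement at least $1-\eta$, and the claim follows.

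Otherwise $|w_q(t^*)|<3$ for every permutation, so $v_q(t^*)\ge5$ implies $q(t^*)\ge1-\eta$. It is therefore enough to verify the hypotheses of Proposition 3.4. Let $T$ be the end of the last hot window in $[0,t^*]$, or zero if there is none. Then i) holds.

If there is no hot window, ii) holds by the definition of $U_1$. If the last hot window is $I_\kappa$, define

$$X=\sum_lc_l\,\mathrm{meas}\{t\in I_\kappa:\sigma_lw_l(t)\ge3c_l\},$$

where $l$ runs over the sensors. Each component is sent to each sensor group with probability $M/m$. Hence

$$0\le X\le Q_\kappa,\qquad\mathbb EX=\frac MmQ_\kappa\ge\frac{Q_\kappa}{5J}.$$

It follows that $X\ge Q_\kappa/(10J)$ with probability at least $1/(10J)$. By (3.5), $s_l\ge1-\eta$ whenever $\sigma_lw_l\ge3c_l$. On this event, therefore,

$$\Gamma(T)\ge e^{-2}(1-\eta)X\ge\frac{\beta^3}{80J}\ge\beta^2,$$

which is ii).

In a cold window $I_{k'}$, the mean of $Q_{qk'}$ is less than $\beta^3/m$. By Markov's inequality and (3.2), iii) fails with probability at most

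$$13J\cdot\frac{24\beta^4}m\le\frac{78}\beta\le\frac1{20J}.$$

Thus ii) and iii) hold together with probability at least $1/(20J)$, and the claim is proved.

The blocks do not interact, and their permutations are independent. If $K'$ denotes the number of engaged blocks, Proposition 2.3 gives

$$\Pr\{\text{the network outputs }\boldsymbol x^*\text{ at }t^*\}\le\mathbb E\Big(1-\frac1{20J}\Big)^{K'}. \tag{3.10}$$

In case a), $K'=K$, and (3.4) follows.

In case b), apply (2.1) with $\boldsymbol v(0)=\boldsymbol 0$ and the input $\tilde{\boldsymbol w}(t)=\boldsymbol w(t)+e^{-t}\boldsymbol u(0)$. This input satisfies Assumption X, and

$$\sup_{I_k}|\tilde w_i|\le\Omega\Big(21+\int_{I_k}|\tilde w_i|\Big)+20\le41\Omega\Big(1+\int_{I_k}|\tilde w_i|\Big).$$

Hence (3.10) applies to it. Condition on $\boldsymbol w$. For each $t\le1$, the probability that $|\tilde w_i(t)|<3$ is at most $6e/40<1/2$. So the sum of $\mathrm{meas}\{t\in[0,1]:|\tilde w_i(t)|\ge3\}$ over a block is at most $m$ and has mean at least $m/2$. With probability at least $1/3$, this sum is at least $m/4\ge\beta^3$, and the first window is hot. These events are conditionally independent for different blocks. The right side of (3.10) is therefore at most $[1-1/(60J)]^K$. ∎

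Inequality (3.10) also applies to the initial condition $\boldsymbol u(0)=\boldsymbol 0$, where the engaged blocks are those that have had a hot window. A useful schedule cannot avoid hot windows. The steps $p\ge J$ in Proposition 3.4 use only coldness, so a trap that has closed stays closed until a hot window occurs.

## IV. Rotation-Invariant Biases

Assumption P excludes ideal white noise. We now drop that assumption and strengthen the symmetry. Call the bias *isotropic* if the processes $\boldsymbol O\boldsymbol w$ and $\boldsymbol w$ have the same law for every fixed orthogonal matrix $\boldsymbol O$. Independent copies of any centered Gaussian process are isotropic, whether white or colored, and under any schedule of cooling and reheating. So is rotation-invariant Cauchy noise.

A multilinear polynomial is *submodular* if $\partial^2E/\partial x_i\partial x_j\le0$ on $[0,1]^n$ for all $i\ne j$. For $n\ge3$, let $R=\lceil n^{3/4}\rceil$ and consider

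$$E=4R(y_1+y_2)-7Ry_1y_2+(3-y_1-y_2)S,\qquad S=\sum_{i=1}^{n-2}s_i. \tag{4.1}$$

This function is submodular and has exactly two local minima. The global one is $\boldsymbol 0$. The other has $y_1=y_2=1$, $S=0$ and value $R$. Let $V$ be the open set of states with $u_{y_1},u_{y_2}>5R/2$ and all $u_{s_i}>-3$. It contains the high-gain, zero-bias equilibrium near the second minimum.

*Theorem 4.1:* Let $E$ be given by (4.1), let the gain be $(1/14)$-saturating, and let $\boldsymbol u(0)\in V$. For every isotropic bias and every time $t$,

$$\Pr\{\text{the network outputs }\boldsymbol 0\text{ at time }t\}\le2^{-n+Cn^{3/4}\log n}, \tag{4.2}$$

where $C$ is an absolute constant.

*Remark:* The leading term of the exponent is sharp. Apply a constant bias in a uniformly random direction, and let its magnitude tend to infinity. At any fixed $t>0$, each corner is then output with probability tending to $2^{-n}$. Thus, to first order in the exponent, no isotropic annealing scheme does better on (4.1) than guessing.

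*Proof:* By Proposition 2.3, we may fix a path and rotate it at random. Call a time *loud* if $\|\boldsymbol w\|_2\ge R$ at that time, and put $\theta=\langle\mathbf 1_{\rm loud}\rangle$. Neither depends on the rotation. Call a loud time *exceptional* if fewer than $400R$ of the $w_{s_i}$ are at least $4$. By Proposition A.1, each loud time is exceptional with probability at most $p=2^{-n+O(n^{3/4}\log n)}$.

From (2.1),

$$v_{s_i}\ge-3,\qquad v_{y_1},v_{y_2}\ge-4R+\langle S\rangle. \tag{4.3}$$

At a loud time that is not exceptional, at least $400R$ of the $s_i$ therefore exceed $1/2$. This proves (4.2) if $t$ is loud.

Suppose $t$ is not loud. Let $T$ be the last time in $[0,t]$ at which $\theta\ge1/14$, or zero if there is none. We claim that

$$v_{y_1}(T),\ v_{y_2}(T)\ge5R/2 \tag{4.4}$$

with probability at least $1-2p$. If $T=0$, this holds because $\boldsymbol u(0)\in V$. Otherwise, by Markov's inequality, the exceptional times contribute at most half of $\theta(T)$ with probability at least $1-2p$. In that case $\langle S\rangle(T)\ge200R/28\ge7R$, and (4.3) gives (4.4).

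Assume (4.4). As long as both $v_{y_1}$ and $v_{y_2}$ are at least $R+1$, we have $y_1,y_2\ge13/14-\mathbf 1_{\rm loud}$. Each of the two variables then satisfies

$$\dot v\ge-v+5R/2-7R\,\mathbf 1_{\rm loud}.$$

Hence $v(t')\ge5R/2-7R\theta(t')\ge2R$ for such times $t'\in(T,t]$. Since $2R>R+1$, continuity shows that this bound persists up to $t$. As $t$ is not loud, $y_1(t)\ge13/14$, and the network does not output $\boldsymbol 0$. ∎

## V. Global Minimization of Submodular Functions

The example (4.1) does not defeat all biases. Divide time into *stages* $j=1,2,\dots$. Stage $j$ consists of $N_j=\lceil e^{j^2}\rceil$ *rounds*, each of duration $j$. In each round of stage $j$ the bias is constant. Its components are drawn afresh and independently from the Laplace density

$$\tfrac j2e^{-j|b|}. \tag{5.1}$$

The variance $2/j^2$ decreases to zero, as proposed in [9]. The law of a component depends on neither $E$ nor $n$.

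*Theorem 5.1:* Let $E$ be a submodular multilinear polynomial with a unique global minimum $\boldsymbol x^*$ over $\{0,1\}^n$. Under the bias (5.1), for all sufficiently large gains and every initial condition,

$$\Pr\{\text{the network outputs }\boldsymbol x^*\text{ at time }t\}\to1\quad\text{as }t\to\infty.$$

The reason is that, under (5.1), the probability of a sequence of pushes has an exponent determined by their sum. This sum can be matched with the energy climbed. The proof combines the comparison principle for cooperative systems [5] with the reversibility that underlies simulated annealing [4].

Identify corners with sets of indexes. Let $S^*$ be the minimizer and $D$ its complement. For $S\subseteq D$ and $i\in D$, define

$$F(S)=E(S^*\cup S)-E(S^*),\qquad\Delta_i(S)=F(S\cup\{i\})-F(S\setminus\{i\}).$$

Let $\gamma$ be the least positive difference between two values of $E$ at corners, and put $\epsilon=\gamma/(16n)$.

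Say that the state is *under* $S$ if $u_i\le-\epsilon$ for all $i\in D\setminus S$. By submodularity, $\partial E/\partial x_i$ is nonincreasing in every variable. We may therefore choose the gain so large that $g(-\lambda\epsilon)<1/2$, and that $\partial E/\partial x_i\ge\Delta_i(S)-\epsilon$ for all $i\in D$ whenever the state is under $S$. Say that $\boldsymbol b$ *holds $i$ at $S$* if $b_i\le\Delta_i(S)-3\epsilon$.

*Proposition 5.2:* Suppose the state is under $S$, and a constant bias holds every $i\in D\setminus S$ at $S$. Then the state remains under $S$.

Suppose in addition that the bias holds some $i\in S$ at $S$, and that initially $|u_i|\le U$. Then, after time $\log(2+U/\epsilon)$, the hypotheses of the first statement hold for $S\setminus\{i\}$.

*Proof:* While the state is under $S$, every neuron held at $S$ satisfies $\dot u_i\le-u_i-2\epsilon$. This derivative is negative at $u_i=-\epsilon$, which proves invariance. Integration gives the stated time. Finally, a neuron held at $S$ is held at every subset of $S$, since $\Delta_i$ is nonincreasing. ∎

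Call $S\subseteq D$ *closed* if $\Delta_i(S)>0$ for all $i\in D\setminus S$. Both $\emptyset$ and $D$ are closed. Let $S\subsetneq T$ be closed sets. Add the elements of $T\setminus S$ to $S$ in some order, and let $d_1,d_2,\dots$ be the increments of $F$. Minimizing over orders, define

$$c(S,T)=\min\sum_a(d_a^+-4\epsilon),\qquad c(T,S)=\min\sum_a(d_a^-+4\epsilon). \tag{5.2}$$

Both numbers are positive; for the first, note that $d_1\ge\gamma$. Put $G(S)=F(S)-8\epsilon|S|$. For every order, the two sums in (5.2) differ by $G(T)-G(S)$. Thus

$$G(S)+c(S,T)=G(T)+c(T,S). \tag{5.3}$$

Moreover, $G(\emptyset)=0$, and $G(S)\ge\gamma/2$ for $S\ne\emptyset$.

*Proposition 5.3:* For all large $j$ there is a map $\Psi_j(S,\boldsymbol b)$ from closed sets and biases to closed sets with the following properties.

i) If a round of stage $j$ starts under $S$ and has $\|\boldsymbol u\|_\infty\le j^2$ throughout, then it ends under $\Psi_j(S,\boldsymbol b)$.

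ii) If $T\ne S$ is closed and contains or is contained in $S$, then $\Pr\{\Psi_j(S,\boldsymbol b)=T\}=e^{-jc(S,T)}$. With the remaining probability, $\Psi_j(S,\boldsymbol b)=S$.

*Proof:* Starting from $S$, repeatedly add the first index $i\in D$ that is outside the current set and either has $\Delta_i\le0$ there or is not held there. The process ends at a closed set $\Phi\supseteq S$. By Proposition 5.2, the state stays under $\Phi$. For $T\supsetneq S$, a union bound over the orders gives

$$\Pr\{\Phi=T\}\le n!\,e^{-j\epsilon}e^{-jc(S,T)}\le e^{-jc(S,T)} \tag{5.4}$$

for large $j$.

Now let $T\subsetneq S$ be closed. Take an order $i_1,i_2,\dots$ of $S\setminus T$ that attains $c(S,T)$. Let $B_T$ be the event that $b_{i_a}\le-d_a^--3\epsilon$ for all $a$, and $b_i\le0$ for all $i\in D\setminus S$. On $B_T$ we have $\Phi=S$, and Proposition 5.2 removes the indexes $i_a$ in reverse order. For large $j$ this fits within the round, since $j\ge n\log(2+j^2/\epsilon)$. Also, for large $j$,

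$$\Pr(B_T)\ge2^{-n}e^{j\epsilon}e^{-jc(S,T)}\ge2^ne^{-jc(S,T)}. \tag{5.5}$$

The law of $\boldsymbol b$ has no atoms, and there are fewer than $2^n$ sets $T$. By (5.5) we can choose disjoint events $B_T'\subseteq B_T$ of probabilities exactly $e^{-jc(S,T)}$, taking the smallest probabilities first. Set $\Psi_j=T$ on $B'_T$.

For $T\supsetneq S$, set $\Psi_j=T$ on $\{\Phi=T\}$. By (5.4), we can add an unused part of $\{\Phi=S\}$ to bring the probability up to exactly $e^{-jc(S,T)}$. Enough is available, because these probabilities tend to zero. Property i) is preserved, since a state under $S$ is under every superset of $S$. Elsewhere set $\Psi_j=S$. ∎

*Proof of Theorem 5.1:* In stage $j$, the probability that some bias component exceeds $j^2/2$ in modulus is at most $nN_je^{-j^3/2}$, which is summable. Also, $\nabla E$ is bounded on the cube. By the Borel–Cantelli lemma and (1.1), almost surely $\|\boldsymbol u\|_\infty\le j^2$ throughout every sufficiently late stage $j$.

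Start a Markov chain at $D$ at the beginning of a late stage $j_0$, and update it in each round by $\Psi_j$. With probability tending to one as $j_0\to\infty$, the network is under the current set of the chain at the start of every subsequent round.

By (5.3), the chain in stage $j$ has the stationary distribution $\pi_j(S)\propto e^{-jG(S)}$. Hence

$$\sum_{S\ne\emptyset}\frac{\pi_j(S)}{\pi_j(\emptyset)}\le2^ne^{-j\gamma/2}. \tag{5.6}$$

From every state, the chain is at $\emptyset$ one step later with probability at least $e^{-jC}$, for a constant $C$ depending on $E$. At the end of stage $j$, its total variation distance from $\pi_j$ is therefore at most $(1-e^{-jC})^{N_j}$, which tends to zero. So the chain ends stage $j$ at $\emptyset$ with probability tending to one.

If the chain starts stage $j$ at $\emptyset$, stationarity bounds its probability of being at $S$ in any round of that stage by $\pi_j(S)/\pi_j(\emptyset)$. By (5.6), its probability of being at $\emptyset$ tends to one along the entire sequence of rounds.

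With probability tending to one, all bias components in the current round are at most $\gamma-3\epsilon$. A state under $\emptyset$ then remains so throughout that round. Letting $t\to\infty$ and then $j_0\to\infty$ shows that

$$\Pr\{x_i(t)<1/2\text{ for all }i\notin S^*\}\to1.$$

Finally, substitute $(\boldsymbol 1-\boldsymbol x,-\boldsymbol u,-\boldsymbol b)$ for $(\boldsymbol x,\boldsymbol u,\boldsymbol b)$, and $1-g(-\,\cdot)$ for $g$. This preserves the form of (1.1), submodularity, and the density (5.1). The same argument then gives $x_i(t)>1/2$ for all $i\in S^*$ with probability tending to one. ∎

## VI. Conclusions

Annealing the bias does not turn the local result of [9] into a global one. For every bound on the peaks of the filtered bias, a quadratic objective defeats all exchangeable biases that obey it.

For submodular objectives with a unique global minimum, the outcome depends on the shape of the distribution. The bias (5.1) succeeds on all of them. The same schedule with Gaussian samples fails on (4.1) for large $n$. The bias (5.1) in turn satisfies Assumptions X and P, so it fails on the objective of Section III.

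The negative results concern the state at a prescribed time and a bias generated without feedback. They do not apply to state-dependent noise as in [10], or to a device that evaluates $E$ along the trajectory and remembers the best corner visited.

## Appendix A: An Estimate on the Sphere

*Proposition A.1:* Let $R=\lceil n^{3/4}\rceil$, and let $\boldsymbol w$ be uniform on a sphere of radius at least $R$ about the origin of $\Re^n$. The probability that fewer than $k=400R$ of its first $n-2$ components are at least $4$ is at most $2^{-n+O(n^{3/4}\log n)}$.

*Proof:* We may assume that $n$ is so large that $k<n-2$. Write the direction of $\boldsymbol w$ as $\boldsymbol z/\|\boldsymbol z\|_2$, where $\boldsymbol z$ is standard Gaussian. The Chernoff bound gives

$$\Pr\{\|\boldsymbol z\|_2>2\sqrt n\}\le(4e^{-3})^{n/2}\le2^{-n}.$$

Outside this event, $z_i\ge8n^{-1/4}$ implies $w_i\ge4$. The events $\{z_i<8n^{-1/4}\}$ are independent, and each has probability at most $(1+7n^{-1/4})/2$. The probability that at least $n-2-k$ of the first $n-2$ occur is therefore at most

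$$n^k\,2^{-(n-2-k)}\exp(7n^{3/4}).$$

Adding the two bounds proves the proposition. ∎

## Appendix B: An Open Problem

Theorem 3.1 leaves out filtered biases with arbitrarily tall spikes of bounded area. Theorem 4.1 covers these only when the bias is isotropic. In the construction of Section III, such a spike can overcome the strongest lock while displacing the sensors for too short a time to matter. We have not been able to remove this exception.

*Question:* Is there an $n$ such that no bias generated without feedback, however irregular, gives convergence in probability for all multilinear quadratics in $n$ variables with a unique global minimum, at all sufficiently large gains?

## References

[1] L. E. Blume, "How noise matters," *Games Econ. Behav.*, vol. 44, pp. 251–271, 2003.

[2] F. Cai *et al.*, "Harnessing intrinsic noise in memristor Hopfield neural networks for combinatorial optimization," arXiv:1903.11194, 2019.

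[3] E. Dokumacı and W. H. Sandholm, "Large deviations and multinomial probit choice," *J. Econ. Theory*, vol. 146, pp. 2151–2158, 2011.

[4] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.*, vol. 13, pp. 311–329, 1988.

[5] M. W. Hirsch, "Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere," *SIAM J. Math. Anal.*, vol. 16, pp. 423–439, 1985.

[6] J. J. Hopfield, "Neurons with graded response have collective computational properties like those of two-state neurons," *Proc. Nat. Acad. Sci. USA*, vol. 81, pp. 3088–3092, 1984.

[7] S. Kirkpatrick, C. D. Gelatt, and M. P. Vecchi, "Optimization by simulated annealing," *Science*, vol. 220, pp. 671–680, 1983.

[8] Y. Liu, L. Sun, M. Huang, and H. Wu, "Integrated hardware annealing based on Langevin dynamics for Ising machines," arXiv:2608.26100, 2026.

[9] M. Vidyasagar, "Minimum-seeking properties of analog neural networks with multilinear objective functions," *IEEE Trans. Automat. Contr.*, vol. 40, no. 8, pp. 1359–1375, 1995.

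[10] E. Wong, "Stochastic neural networks," *Algorithmica*, vol. 6, pp. 466–478, 1991.

[11] A. C. Yao, "Probabilistic computations: Toward a unified measure of complexity," in *Proc. 18th IEEE Symp. Foundations of Computer Science*, 1977, pp. 222–227.

[12] S. Zapperi *et al.*, "Is demagnetization an efficient optimization method?" *J. Magn. Magn. Mater.*, vols. 272–276, 2004.

[13] G. Zaránd, F. Pázmándi, K. F. Pál, and G. T. Zimányi, "Hysteretic optimization," arXiv:cond-mat/0109359, 2001.
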